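# Maximal Subtyping Relations for DHOL with Refinements and Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothgang and Rabe extended dependently typed higher-order logic (DHOL) with refinement types as subtypes and quotient types as supertypes. Two of their laws for function types, those for refined domains and for quotiented codomains, are derived in one direction only. We ask how much subtyping can be added to such a logic altogether.

We study a version of their calculus with nullary type symbols, terms modulo $\beta\eta$, and classical reasoning in typing derivations. Axioms relate types with the same simply typed erasure. A set of axioms is *safe* if it is consistent with the true propositions of a fixed standard model. There is no greatest safe set, and if all base types are finite, there are exactly two maximal ones. One contains the missing direction of the refined-domain law for simple types. The other contains the missing direction of the quotiented-codomain law for quotient-free domains.

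For arbitrary base types, these two are the only maximal safe sets that contain a weak form of the latter law. That condition is needed: with an infinite base type, we construct infinitely many others, indexed by regular cardinals.

## 1 Introduction and Related Work

**Motivation.** DHOL [13] adds dependent types to classical higher-order logic and accepts undecidable typing in return. Rothgang and Rabe [12] use this freedom to add refinements and quotients through subtyping, so that $A|_p\prec: A\prec: A/r$ and no term has to change its representation.

There are four ways to place a refinement or a quotient in a function type. Two of them yield type equalities. For the other two, Thm. 6 of [12] gives only inclusions:

- (QCod) A quotient of $\Pi x{:}A.\,B$ is a subtype of $\Pi x{:}A.\,B/r$.
- (RDom) A quotient of $\Pi x{:}A.\,B$ is a subtype of $\Pi x{:}A|_p.\,B$.

The converse of (QCod) is adopted there as an axiom. The converse of (RDom) fails for dependent codomains, and refined domains remain in the normal forms of types.

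Every additional subtyping law saves a change of representation. So it is natural to ask for all the laws that the logic can tolerate. Is there a greatest such set, and if not, what are the alternatives?

**Contribution.** We answer this question for the calculus of Sect. 2. It has nullary type symbols, identifies terms up to $\beta\eta$, and allows classical reasoning for typing judgments. We fix a standard model and consider axioms between types with the same erasure. We call a set of them safe if it is consistent with the propositions true in that model.

We construct a **family of models** $\mathcal M_\kappa$, where $\kappa$ is $2$, an infinite regular cardinal, or $\infty$. They agree on all propositions that are well-formed without extra axioms, but they can disagree on subtyping. The subtyping relation $\mathrm{Sub}_\kappa$ of each is a maximal safe set (Thm. 2).

Our main result is a **dichotomy** (Thm. 4). If all base types are finite, every safe set is contained in $\mathrm{Sub}_2$ or in $\mathrm{Sub}_\infty$. For arbitrary base types, this holds for every safe set that proves one weak lifting law. Without that law, an infinite base type yields infinitely many maximal safe sets (Thm. 3).

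The two alternatives correspond to the two inclusions above (Thm. 5):

- $\mathrm{Sub}_\infty$ is the greatest safe set that reverses (RDom) for simple types.
- $\mathrm{Sub}_2$ is the greatest safe set that reverses (QCod) for quotient-free domains.

The unrestricted converse of (QCod) belongs to neither, and Ex. 1 derives a contradiction from it.

**Related Work.** The closest work is [12]. Its translation to HOL interprets types as partial equivalence relations (PERs), as do the models of [1,3], and $\mathcal M_\infty$ follows that translation. A recent PER model for refinement types with polymorphism and inductive types is given in [6]. Such a model certifies that given rules are consistent, whereas we need to account for all consistent additions. The NuPRL library proves the converse of (QCod) for domains that are subtypes of `Base` [10]. Our weak lifting law is an analogue of that lemma.

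Greatest sound subtyping relations have been determined, under the name *preciseness*, for iso-recursive types [9], intersection and union types [5], and session types [4]. We take from this work the idea of refuting a subtyping by characteristic terms. Our terms also resemble higher-order contract wrappers [7]. Here, however, we construct them with the help of a hypothetical function or of the axioms under study, and that is the source of the dichotomy.

The model $\mathcal M_2$ keeps an equality of representatives beneath the equality of a quotient, as setoid models do [2,8]. The thin sets of Sect. 4 adapt the standard bornology on a function space. Indexing by a cardinal that bounds unions is familiar from $\kappa$-ary exact completions [14].

**Overview.** Sect. 2 fixes the calculus and Sect. 3 defines safety. We construct the models in Sect. 4 and prove the dichotomy in Sect. 5. Sect. 6 applies it to normal forms. The two longer inductions are in the appendices.

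## 2 Preliminaries: DHOL with Refinements and Quotients

We work in ZFC and fix a **structure** $M$, consisting of a nonempty set $M_a$ for each type symbol $a$. Type symbols take no arguments. Dependent families, such as lists of length $n$, remain available as refinements [12, Ex. 2].

The base types $b$ are $\mathsf{bool}$ and the type symbols, and the simple types $\sigma,\tau$ are built from them by $\to$. We put $M_{\mathsf{bool}}=\{0,1\}$ and let $M_{\sigma\to\tau}$ contain all functions. We call $M$ *finite* if every $M_a$ is finite. Each $u\in M_\tau$ has a constant, its *name*, also written $u$. The names of $1$ and $0$ are $\mathsf{true}$ and $\mathsf{false}$.

The **grammar** is
$$
\begin{aligned}
A,B&::= b\mid \Pi x{:}A.\,B\mid A|_p\mid A/r\\
s,t,F,G,p,r&::= u\mid x\mid \lambda x.\,t\mid s\,t\mid s=_A t\mid F\Rightarrow G\\
\Gamma&::= .\mid \Gamma,x{:}A\mid \Gamma,\triangleright F
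\end{aligned}
$$

The *skeleton* of a type is the simple type obtained by erasing refinements, quotients and dependencies. Every variable has a skeleton. All terms are *raw*, meaning that they are simply typed after erasure, and we identify them up to $\alpha\beta\eta$. A *HOL term* is one whose equalities are all at simple types. We write $t[s]$ for substitution. Inductions on types count only the type constructors outside of terms.

We abbreviate
$$
\neg F:=F\Rightarrow\mathsf{false},\qquad F\wedge G:=\neg(F\Rightarrow\neg G),\qquad \forall x{:}A.\,F:=(\lambda x.F)=_{A\to\mathsf{bool}}(\lambda x.\mathsf{true}),
$$
and $\exists:=\neg\forall\neg$. With $\top:=\lambda x,y.\,\mathsf{true}$, we also put
$$
\mathbf 0:=\mathsf{bool}|_{\lambda x.\mathsf{false}},\qquad \mathbf 1:=\mathsf{bool}/\top,\qquad \{e\}_A:=A|_{\lambda z.\,z=_Ae},\qquad \mathsf{Junk}:=\mathbf 0\to\mathsf{bool}.
$$

The **judgments** are $\Gamma\vdash t:A$ and $\Gamma\vdash F$. Well-formedness of a type in $\Gamma$ abbreviates a list of such judgments:

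- Base types are well-formed.
- $\Pi x{:}A.\,B$ requires that $A$ is well-formed, and that $B$ is so in $\Gamma,x{:}A$.
- $A|_p$ requires that $A$ is well-formed and $p:A\to\mathsf{bool}$.
- $A/r$ requires that $A$ is well-formed, that $r:A\to A\to\mathsf{bool}$, and that $r$ is provably an equivalence relation.

A context is well-formed if its types are well-formed and its assumptions have type $\mathsf{bool}$. As in [12], $\Gamma\vdash A\prec:B$ abbreviates $\Gamma,x{:}A\vdash x:B$, and $A\equiv B$ means subtyping in both directions. We write $s=t:A$ for the three judgments $s:A$, $t:A$ and $s=_At$.

The **rules** follow, with the common context omitted. Each rule has the implicit premises that its contexts and types are well-formed and that its propositions have type $\mathsf{bool}$.

- **(Str)** Lookup of variables and assumptions, $u:\tau$ for $u\in M_\tau$, weakening, cut, and substitution of a term of type $A$ for a variable of type $A$.
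- **(Fun)** From $x{:}A\vdash t:B$ infer $\lambda x.t:\Pi x{:}A.B$. From $f:\Pi x{:}A.B$ and $t:A$ infer $f\,t:B[t]$. The same two rules hold for equations.
- **(Eq)** From $s:A$ and $t:A$ infer $(s=_At):\mathsf{bool}$. The relation $s=t:A$ is reflexive on terms of type $A$, symmetric and transitive.
- **(Cong)** If $B$ is well-formed given $x{:}A$, then from $s=t:A$ infer $B[s]\prec:B[t]$.
- **(Bool)** From $F:\mathsf{bool}$ and $\triangleright F\vdash G:\mathsf{bool}$ infer $(F\Rightarrow G):\mathsf{bool}$. We have $\vdash\mathsf{true}$ and the introduction and elimination rules for $\Rightarrow$. Two propositions are equal iff each follows from the other.
- **(Split)** Any judgment $\mathcal J$ may be inferred from $\vdash\mathsf{false}$. It may also be inferred from $\triangleright F\vdash\mathcal J$ and $\triangleright\neg F\vdash\mathcal J$. If $x$ is not free in $\mathcal J$, it may be inferred from $\vdash\exists x{:}A.F$ and $x{:}A,\triangleright F\vdash\mathcal J$.
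- **(Ref)** $t:A|_p$ holds iff $t:A$ and $p\,t$. From $s=t:A$ and $p\,s$ infer $s=_{A|_p}t$.
- **(Quot)** From $t:A$ infer $t:A/r$. From $s:A$ and $t:A$ infer $(s=_{A/r}t)=_{\mathsf{bool}}r\,s\,t$.
- **(QE)** Let $x$ not be free in $B$. Infer $t[s]:B$ from $s:A/r$ and
$$x{:}A,\triangleright\, x=_{A/r}s\vdash t:B,\qquad x{:}A,x'{:}A,\triangleright\, x=_{A/r}s,\triangleright\, x'=_{A/r}s\vdash t=_Bt[x'].$$
- **(Truth)** If $F$ is closed and true in $M$, then from $F:\mathsf{bool}$ infer $F$.

Here *true in $M$* means having value $1$ in the PER model $\mathcal M_\infty$, whose definition in Sect. 4 does not refer to the rules. We call this system the *base calculus*. The usual natural deduction rules for well-formed propositions are derivable, and every closed HOL term has its skeleton as a type.

Apart from the restriction on type symbols, the calculus differs from [12] in four ways.

1. Conversion is built in. In [12] it is used within typing arguments, for instance for the variance of function types.
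2. (Split) and (Cong) are explicit rules. The latter recovers quotient elimination into families of types over $A/r$.
3. The typing of both sides of an equation is kept explicit. This is not redundant, since (QE) derives $x{:}\mathbf 1\vdash x=_{\mathsf{bool}}x$.
4. (Truth) fixes the theory. Otherwise any undecided proposition $F$ would give an optional subtyping axiom $\mathsf{bool}\prec:\mathsf{bool}|_{\lambda x.F}$.

**Lemma 1 (Derived Rules).** The following hold, also in the presence of further axioms.

- **(Sub)** If $A\prec:B$, then $t:A$ implies $t:B$, and $s=t:A$ implies $s=t:B$.
- **(Rep)** Let $B$ be $\tau/\top$ or $\{e\}_C$, with $x$ not free in $B$. If $s:A/r$ and $x{:}A,\triangleright\, x=_{A/r}s\vdash t:B$, then $t[s]:B$.
- **(Junk)** Every raw term $\omega$ of skeleton $\tau$ over the context satisfies $\lambda\_.\,\omega:\mathbf 0\to\tau$.

*Proof.* For (Sub), apply $\lambda x.x:A\to B$. For (Rep), any two terms of type $B$ are provably equal, so the last premise of (QE) holds. For (Junk), a variable of type $\mathbf 0$ yields $\mathsf{false}$, and (Split) gives $\omega:\tau$. ∎

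Note that $t:\{e\}_C$ is equivalent to $t=e:C$. By (Junk), a claim about all raw terms $\omega$ amounts to one judgment about $k\,\mathsf{true}$ for a variable $k:\mathbf 0\to\tau$. So such claims are preserved by weakening and substitution.

## 3 Safe Subtyping Axioms

**Definition 1 (Safety).** A *statement* is a judgment $\Gamma\vdash A\prec:B$ in which $\Gamma$ contains only variable declarations, $A$ and $B$ have the same skeleton, and $\Gamma,A,B$ are well-formed in the base calculus.

A set $X$ of statements *proves* a judgment, written $\vdash_X$, if that judgment follows from $X$ and the theorems of the base calculus by the rules other than (Truth). We call $X$ *safe* if it does not prove $\mathsf{false}$ in the empty context.

Omitting assumptions loses nothing, because $\triangleright F$ can be replaced by a variable of type $\mathsf{bool}|_{\lambda\_.F}$. By (Truth), every closed HOL proposition proved by a safe set is true.

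The converse of (QCod), adopted in [12, Def. 2], is
$$
\Pi x{:}A.\,B/r\ \prec:\ (\Pi x{:}A.\,B)/\lambda f,g.\,\forall x{:}A.\ r\,(f\,x)\,(g\,x).\tag{$**$}
$$

**Example 1 (An Unsafe Axiom).** We have $\lambda x.x:\mathbf 1\to\mathbf 1$, so $(**)$ places $\lambda x.x$ in a quotient of $\mathbf 1\to\mathsf{bool}$. Every $g:\mathbf 1\to\mathsf{bool}$ satisfies
$$(g\,\mathsf{true}=_{\mathsf{bool}}g\,\mathsf{false}):\{\mathsf{true}\}_{\mathsf{bool}}.$$
By (Rep), so does $\lambda x.x$. Hence $\mathsf{true}=_{\mathsf{bool}}\mathsf{false}$.

The argument also goes through with the results stated in [12]. Its Thm. 2 and its law (QDom) give $\lambda x{:}\mathsf{bool}.\,x$ the type $\mathbf 1\to\mathbf 1$, and the rest is one quotient elimination. The calculation in [12, Ex. 6] loses the condition that members of the right side of $(**)$ send $A$-equal arguments to $B$-equal results.

We therefore consider three weaker laws, where $\sigma$ and $\tau$ are simple:

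- **(Lift)** is $(**)$ for quotient-free $A$, that is, for $A$ built from base types by $\Pi$ and refinement.
- **(Ext)** is $(\sigma|_p\to\tau)\prec:(\sigma\to\tau)/\lambda f,g.\,\forall x{:}\sigma.\ p\,x\Rightarrow f\,x=_\tau g\,x$, the converse of (RDom) for simple types.
- **(Lift₀)** is $(\sigma\to\mathbf 1)\prec:(\sigma\to\mathsf{bool})/\top$.

**Lemma 2.** Each of (Lift) and (Ext) proves (Lift₀).

*Proof.* Let $h:\sigma\to\mathbf 1$ and $\tau:=\sigma\to\mathsf{bool}$. (Lift) places $h$ in a quotient of $\tau$, so $h:\tau/\top$ by (Rep).

(Junk) and (Ext) place $\lambda\_.\,h$ in a quotient of $\mathsf{bool}\to\tau$. Applying (Rep) to the term $x\,\mathsf{true}$ again gives $h:\tau/\top$. ∎

## 4 Models

A function on a refined domain is represented by a total function, whose other values are junk. A term of type $\mathsf{bool}$ cannot depend on junk. A term of a quotient type might do so, provided that it stays in one equivalence class. Our models specify how far it may move.

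Let $\kappa$ be $2$, an infinite regular cardinal, or $\infty$, where $\infty$ exceeds every cardinal. An *environment* $\rho$ maps each variable of skeleton $\tau$ into $M_\tau$.

**Definition 2 (The Model $\mathcal M_\kappa$).** At each environment, a type $A$ of skeleton $\tau$ denotes a set $\|A\|\subseteq M_\tau$, a relation $\sim_A$ on $\|A\|$, and a family of nonempty subsets of $\|A\|$ called *thin*.

- For $b$: the set is $M_b$, the relation is equality, and the thin sets are the singletons.
- For $A|_p$: restrict all three components to $\{u\in\|A\| : [\![p]\!]\,u=1\}$.
- For $A/r$: the set is $\|A\|$, and $u\sim u'$ iff $[\![r]\!]\,u\,u'=1$. A nonempty set is thin iff its elements are pairwise related and it is a union of fewer than $\kappa$ thin sets of $A$.
- For $\Pi x{:}A.\,B$: write $B_v$ for $B$ at $x\mapsto v$. Call a nonempty set $H$ of functions *uniform* if, for every thin $S$ of $A$ and every $v\in S$, the set $H(S):=\{f\,s: f\in H,\ s\in S\}$ is thin in $B_v$. Then:
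  - $f$ belongs to the type iff $\{f\}$ is uniform and $v\sim_Av'$ implies $f\,v\sim_{B_v}f\,v'$;
  - $f\sim g$ iff $f\,v\sim_{B_v}g\,v$ for all $v\in\|A\|$;
  - the thin sets are the uniform subsets of the type.

Terms have their usual values, with $[\![s=_At]\!]=1$ iff $[\![s]\!]\sim_A[\![t]\!]$.

A simple type $\tau$ denotes $M_\tau$ with equality and singletons. So HOL terms have their standard values, whatever $\kappa$ is.

**Example 2 (Observing Junk).** The type $\mathbf 0\to\tau$ contains all functions of its skeleton. They form one class, and all nonempty sets are thin. In $\tau/\top$, a nonempty set is thin iff it has fewer than $\kappa$ elements. Hence
$$W_\tau:=(\mathbf 0\to\tau)\to\tau/\top$$
contains exactly the functions that take fewer than $\kappa$ values. In particular, $\mathsf{ev}:=\lambda h.\,h\,\mathsf{true}$ belongs to $\mathsf{Junk}\to\mathbf 1$ in $\mathcal M_\infty$, but not in $\mathcal M_2$.

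Let $\|\Gamma\|$ be the set of environments that respect the declarations and satisfy the assumptions of $\Gamma$. The relation $\sim$ on $\|\Gamma\|$ is defined componentwise. A set of pairwise related environments is thin if its projection to every variable is thin.

We call $\Gamma\vdash F$ *valid* if $F$ has value $1$ on $\|\Gamma\|$. We call $\Gamma\vdash t:A$ valid if $\rho\mapsto[\![t]\!]\rho$ maps $\|\Gamma\|$ into $\|A\|$ and preserves $\sim$ and thin sets.

**Theorem 1 (Soundness).** For every $\kappa$:

1. The rules other than (Truth) preserve validity, and all theorems of the base calculus are valid.
2. The denotation of a well-formed type at $\rho\in\|\Gamma\|$ depends only on the class of $\rho$, and $\sim$ is an equivalence relation. Every thin set lies in one class. Singletons, nonempty subsets of thin sets, and nonempty unions of fewer than $\kappa$ thin sets within one class are thin.
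3. A closed proposition that is well-formed in the base calculus has the same value in $\mathcal M_\kappa$ as in $\mathcal M_\infty$.

*Proof.* By induction on derivations, with a logical relation between the two models for the third claim. The details are in Appendix A. ∎

Applying (Truth) to universal closures gives a principle that we use often:

- **(Sem)** A proposition in context that is well-formed in the base calculus and valid in some $\mathcal M_\kappa$ is derivable.

Let $\mathrm{Sub}_\kappa$ be the set of statements valid in $\mathcal M_\kappa$. By Thm. 1(2), it contains $\Gamma\vdash A\prec:B$ iff, at every $\rho\in\|\Gamma\|$, we have ${\sim_A}\subseteq{\sim_B}$ and every thin set of $A$ is thin in $B$.

**Theorem 2 (Maximality).** Every $\mathrm{Sub}_\kappa$ is a maximal safe set.

*Proof.* It is safe by Thm. 1. Suppose that a safe $X\supseteq\mathrm{Sub}_\kappa$ contains $\Gamma\vdash A\prec:B$, where $\Gamma$ declares $\vec y$. Let $C:=\Pi\Gamma.\,A\to B$, with skeleton $\tau$. The HOL term $i:=\lambda\vec y.\,\lambda x.\,x$ satisfies $\vdash_Xi:C$.

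Let $P$ name the characteristic function of $\|C\|$ in $\mathcal M_\kappa$. Then
$$\{P\}_{\tau\to\mathsf{bool}}\ \prec:\ C\to\{\mathsf{true}\}_{\mathsf{bool}}$$
is in $\mathrm{Sub}_\kappa$. So $X$ proves the closed HOL proposition $P\,i$, which is therefore true. Thus the identity lies in $\|A\to B\|$ at every $\rho\in\|\Gamma\|$, which says that the statement is in $\mathrm{Sub}_\kappa$. ∎

**Theorem 3 (Incompatibility).** If $\kappa<\mu$ and some $M_\tau$ has at least $\kappa$ elements, then $\mathrm{Sub}_\kappa\cup\mathrm{Sub}_\mu$ is unsafe. In particular, $\mathrm{Sub}_2\ne\mathrm{Sub}_\infty$. If some $M_a$ is infinite, the sets $\mathrm{Sub}_{\aleph_n}$ for $n\in\mathbb N$ are pairwise distinct.

*Proof.* Let $e$ name a function of the skeleton of $W_\tau$ that takes exactly $\kappa$ values. Let $P$ name the property of taking fewer than $\kappa$ values. By Ex. 2, $\mathrm{Sub}_\mu$ contains $\{e\}\prec:W_\tau$, and $\mathrm{Sub}_\kappa$ contains $\{P\}\prec:W_\tau\to\{\mathsf{true}\}$, where the singletons are formed at simple types. Together these prove the false proposition $P\,e$.

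For the last claim, the iterated power sets of an infinite $M_a$ reach every $\aleph_n$. ∎

The two extreme models have a simpler description. In $\mathcal M_2$, write $u\doteq_Au'$ if $\{u,u'\}$ is thin. In $\mathcal M_\infty$, let $\doteq_A$ be equality on $\|A\|$.

**Lemma 3 (The Extreme Models).** For well-formed types, the thin sets are the nonempty subsets of $\sim$-classes in $\mathcal M_\infty$, and the nonempty subsets of $\doteq$-classes in $\mathcal M_2$. In both models:

1. $\doteq$ is an equivalence relation contained in $\sim$. It is restricted by refinements and unchanged by quotients.
2. A function lies in $\|\Pi y{:}B.\,D\|$ iff it preserves $\sim$ and $\doteq$.
3. For such functions, $f\doteq g$ implies $f\,v\doteq g\,v$ for all $v\in\|B\|$. In $\mathcal M_2$ the converse also holds.

*Proof.* In $\mathcal M_\infty$, every nonempty subset of a class is a union of singletons and hence thin. So uniformity of $\{f\}$ follows from preservation of $\sim$.

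For $\mathcal M_2$, use induction on the type. A union of fewer than two thin sets gives nothing new, so quotients leave thinness unchanged. By the induction hypothesis, $H$ is uniform iff $f\,v\doteq g\,v'$ for all $f,g\in H$ and all $v\doteq v'$. This gives the claims for function types. ∎

Both models validate (Lift₀). Its two sides contain all functions, have a single $\sim$-class, and have equality as $\doteq$.

## 5 The Dichotomy

Throughout this section, $X$ is a safe set, and we assume that $M$ is finite or that $X$ proves (Lift₀).

We show that any statement outside $\mathrm{Sub}_\infty$ provides a certain term, and that this term confines $X$ to $\mathrm{Sub}_2$.

**Definition 3 (Detector).** A *detector* for $X$ is a closed HOL term $K$ such that
$$\varphi:\mathsf{Junk}\to\mathbf 1\ \vdash_X\ K\,\varphi=\mathsf{true}:\mathsf{bool},$$
while the HOL proposition $K\,\mathsf{ev}$ is false.

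By safety, a detector is true on both constant functions. We carry out one construction in two cases:

- **Case $\infty$.** We work in $\mathcal M_\infty$. All derivations may use an additional variable $\varphi:\mathsf{Junk}\to\mathbf 1$. Values of HOL terms are computed with $\varphi\mapsto\mathsf{ev}$.
- **Case $2$.** We work in $\mathcal M_2$ and assume that $X$ has a detector $K$.

First we connect each type with its skeleton. Let $\Gamma$ contain only declarations, and give each variable $y$ of $\Gamma$ a fresh *shadow* $\hat y$ whose type is the skeleton of $y$.

For a semantic condition such as $u\in\|A\|$, we write $\ulcorner u\in\|A\|\urcorner$ for the name of its characteristic function applied to the shadows and to $u$. The types in the condition are interpreted at the environment given by the shadows. This is a HOL term. Define
$$
\begin{aligned}
R_b(x,u)&:= x=_bu\\
R_{B|_p}(x,u)&:=R_B(x,u)\\
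R_{B/r}(x,u)&:=\exists x'{:}B.\ x'=_{B/r}x\wedge R_B(x',u)\\
R_{\Pi y:B.D}(f,g)&:=\ulcorner g\in\|\Pi y{:}B.D\|\urcorner\wedge\forall y{:}B.\,\forall\hat y.\ R_B(y,\hat y)\Rightarrow R_D(f\,y,\ g\,\hat y).
\end{aligned}
$$
Quantifiers without a type range over the skeleton. Let $\Gamma^+$ be obtained by adding $\hat y$ and $\triangleright R_B(y,\hat y)$ after each declaration $y{:}B$.

By induction on $A$ and Thm. 1(2), the proposition $R_A(x,u)$ is well-formed in the base calculus in the context $\Gamma^+,x{:}A,u{:}\tau$, where $\tau$ is the skeleton of $A$. It has value $1$ iff $x\sim_Au$. The environments of $\Gamma^+$ are the pairs $\rho\sim\hat\rho$ in $\|\Gamma\|$. So (Sem) applies to propositions built from $R$.

**Lemma 4 (Characteristic Terms).** In either case, let $A$ be well-formed in $\Gamma$ in the base calculus, with skeleton $\tau$. There are HOL terms $\mathsf{Eq}_A(u,x)$, $\mathsf{Id}_A(u,x)$ and $\mathsf{Fit}_A(u,x)$ whose only other free variables are the shadows and, in Case $\infty$, the variable $\varphi$.

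Whenever the shadows form an environment in $\|\Gamma\|$, their values satisfy, for all $u,x\in M_\tau$:

- **(V1)** $\mathsf{Eq}_A(u,x)$ is true iff $u\sim_Ax$.
- **(V2)** If $u,x\in\|A\|$, then $\mathsf{Id}_A(u,x)$ is true iff $u\doteq_Ax$.
- **(V3)** If $u\doteq_Ax$, then $\mathsf{Fit}_A(u,x)$ has value $x$.

In the context $\Gamma^+,x{:}A,u{:}\tau$, the set $X$ proves:

- **(T1)** $\mathsf{Eq}_A(u,x)=R_A(x,u):\mathsf{bool}$.
- **(T2)** $\mathsf{Id}_A(u,x):\mathbf 1$.
- **(T3)** Under $\triangleright R_A(x,u)$, we have $\mathsf{Fit}_A(u,\omega)=x:A$ for every raw term $\omega$ of skeleton $\tau$.

*Proof.* The three terms are constructed together by induction on $A$. The details are in Appendix B. ∎

Each of these terms thus has two readings. The (V) properties describe it as a HOL term, and the (T) properties describe what the typing rules force. An invalid subtyping makes the readings disagree.

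**Theorem 4 (Dichotomy).** Let $X$ be safe. If $M$ is finite or $X$ proves (Lift₀), then $X\subseteq\mathrm{Sub}_\infty$ or $X\subseteq\mathrm{Sub}_2$.

Hence, for finite $M$, there are exactly two maximal safe sets. For arbitrary $M$, exactly two maximal safe sets contain (Lift₀).

*Proof.* We begin with an argument that works in both cases. Let $\Gamma\vdash A\prec:B$ be in $X$, let $\rho\in\|\Gamma\|$, and let $u\sim_Au'$ at $\rho$. Replace the shadows everywhere by the names of the components of $\rho$, and put
$$\Delta:=\Gamma^+,\ x{:}A,\ \triangleright R_A(x,u),\ \triangleright R_A(x,u').$$
This context is well-formed in the base calculus, and $(\rho,u)$ is an environment for it. So its existential closure is derivable by (Sem). By (Split), we can discharge $\Delta$ from any judgment that does not mention its variables.

Consider the HOL term
$$G:=\exists w.\ \mathsf{Eq}_B\big(w,\mathsf{Fit}_A(u,u)\big)\wedge\mathsf{Eq}_B\big(w,\mathsf{Fit}_A(u',u')\big).$$
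In $\Delta$, both $\mathsf{Fit}$ terms equal $x$ at $A$ by (T3), and so at $B$ by (Sub). By (T1), both conjuncts equal $R_B(x,w)$. Moreover, (Sem) gives $z{:}B\vdash\exists w.\,R_B(z,w)$, into which we substitute $x$. After discharging $\Delta$, we obtain
$$\vdash_XG=\mathsf{true}:\mathsf{bool}.$$
On the other hand, by (V1) and (V3), the value of $G$ is $1$ iff $u\sim_Bu'$.

*If $X\not\subseteq\mathrm{Sub}_\infty$, then $X$ has a detector.* Use Case $\infty$. There, thinness is determined by $\sim$. So we can choose the statement and $\rho,u,u'$ such that $u\sim_Bu'$ fails. Then $\lambda\varphi.\,G$ is a detector.

*If $X$ has a detector $K$, then $X\subseteq\mathrm{Sub}_2$.* Use Case $2$. Now $G$ is closed, so it is true by safety. Hence ${\sim_A}\subseteq{\sim_B}$ for every statement in $X$ and every $\rho$.

It remains to show ${\doteq_A}\subseteq{\doteq_B}$. For $u\doteq_Au'$, consider
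$$H:=\lambda h.\ \mathsf{Id}_B\big(u,\ \mathsf{Fit}_A(u,\ \mathsf{if}(h\,\mathsf{true},u,u'))\big),$$
where $\mathsf{if}$ is the HOL conditional of Appendix B. By (T3), (Sub) and (T2), we have $H:\mathsf{Junk}\to\mathbf 1$ in $\Delta$. So $X$ proves $K\,H$, and $K\,H$ is true.

We already know that $u,u'\in\|B\|$. If $u\doteq_Bu'$ failed, then (V2) and (V3) would give $H$ the value $\mathsf{ev}$, and $K\,H$ would be false. So $u\doteq_Bu'$.

The counts follow from Thms. 2 and 3, since both models validate (Lift₀). ∎

**Corollary 1 (Testing Safety).** Let $M$ be finite. A set of statements is safe iff all its subsets with at most two elements are safe. Safety of a finite set of statements is decidable.

*Proof.* An unsafe set has a member outside $\mathrm{Sub}_2$ and a member outside $\mathrm{Sub}_\infty$. By Thm. 4, these are already unsafe together. Membership in either set is decided by evaluating Def. 2 over finite sets. ∎

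## 6 Application to Normalizing Types

We now return to the two laws for function types. In this section, $M$ is arbitrary.

**Theorem 5 (The Two Converses).** $\mathrm{Sub}_\infty$ is the greatest safe set that proves (Ext), and $\mathrm{Sub}_2$ is the greatest safe set that proves (Lift). No safe set proves both.

*Proof.* In $\mathcal M_\infty$, both sides of (Ext) contain all functions, and two functions are related iff they agree on $p$. So (Ext) is valid. In $\mathcal M_2$, its instance with left side $\mathsf{Junk}$ fails: every nonempty set is thin on the left, and only singletons are thin on the right.

In $\mathcal M_2$, induction with Lem. 3 shows that $\doteq$ and $\sim$ coincide on quotient-free types. Let $A$ be such a type and let $f\in\|\Pi x{:}A.\,B/r\|$. If $v\sim_Av'$, then $v\doteq_Av'$. Therefore $f\,v\doteq_Bf\,v'$, and so $f\,v\sim_Bf\,v'$. Thus $f\in\|\Pi x{:}A.\,B\|$. On both sides of $(**)$, the relation $\sim$ is pointwise $r$ and the relation $\doteq$ is pointwise $\doteq_B$. So (Lift) is valid. In $\mathcal M_\infty$, its instance with left side $\mathsf{Junk}\to\mathbf 1$ fails, because $\mathsf{ev}$ is not in $\|\mathsf{Junk}\to\mathsf{bool}\|$.

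By Lem. 2, Thm. 4 applies to any safe set that proves either law. By soundness, the failing instance excludes one of the two alternatives. ∎

The normalization argument of [12, Thm. 7] needs $(**)$ only for quotient-free domains, because (QDom) can remove the quotient from a domain first. Our verification of (Lift) uses only the semantic properties in Thm. 1(2). So $\mathcal M_2$ also validates (Lift) as a rule, applied to types whose well-formedness depends on it. This gives a consistent replacement for $(**)$.

The resulting normal forms still contain refined domains, and [12] asks how to improve on this. The answer depends on which maximal set is chosen.

**Corollary 2 (Refined Domains).** $\mathrm{Sub}_\infty$ makes every closed well-formed type of the base calculus equal to a type $(\tau|_p)/r$ with $\tau$ simple. No safe set that proves (Lift) does so, even for the type $\mathsf{Junk}$.

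*Proof.* Given $A$ with skeleton $\tau$, let $p$ and $r$ name $\|A\|$ and $\sim_A$ in $\mathcal M_\infty$. Then $(\tau|_p)/r$ is well-formed by (Truth) and has the same denotation as $A$.

A safe set that proves (Lift) is valid in $\mathcal M_2$. There, all thin sets of $(\tau|_p)/r$ are singletons, whereas $\mathsf{Junk}$ has a thin set with four elements. ∎

## 7 Conclusion and Future Work

In our version of DHOL, refinement and quotient subtyping has no greatest safe extension. Over finite base types, or in the presence of (Lift₀), it has exactly two maximal ones. They differ on whether a term of a quotient type may depend on the values of a function outside its domain. Allowing this removes refined domains from closed types. Forbidding it lets quotients move out of the codomain whenever the domain is quotient-free.

Three questions remain open.

- For infinite base types without (Lift₀), we have found infinitely many maximal safe sets but have not classified them all.
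- (Lift) and (Ext) determine their maximal extensions, but we do not claim that they generate them. Explicit axiomatizations would be useful for type-checkers.
- We have not treated primitive dependent type symbols, where axioms could also relate different instances of one symbol, or the polymorphism of [11].

## A Soundness Proof

We prove Thm. 1. By induction on the syntax, the interpretation commutes with substitution. So it respects $\beta\eta$.

### A.1 Well-formed types

Suppose that the judgments making $\Gamma$ and $A$ well-formed are valid. We show claim (2) by induction on $A$, applying the argument successively to the types in $\Gamma$.

A valid typing at $\mathsf{bool}$ says that the value is constant on classes. So, on arguments from the underlying type, the values of $p$ and $r$ depend only on the classes of the arguments and of $\rho$. This gives invariance for refinements and quotients. It also shows that ${\sim_A}\subseteq{\sim_{A/r}}$, since $r$ is reflexive. Function types inherit invariance from their components.

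The claims about classes, singletons and subsets follow directly from the clauses. Closure under unions is trivial for base types and is inherited by refinements. For quotients it follows from regularity, and it is immediate if $\kappa$ is $2$ or $\infty$. For function types, let $H_i$ be fewer than $\kappa$ thin sets in one class, and let $S$ be thin. The sets $H_i(S)$ are thin and lie in one class, so their union is thin.

In particular, a quantifier whose body is validly typed has its usual meaning over $\|A\|$.

### A.2 The rules other than (Truth)

**(Str).** Lookup and weakening are projections. Substitution uses the map $\rho\mapsto\rho[x\mapsto[\![t]\!]\rho]$, which preserves $\sim$ and thin sets by the premise for $t$. Cut does not change the set of environments.

**(Fun).** If $\Sigma\subseteq\|\Gamma\|$ and $S\subseteq\|A\|$ are thin, so is $\Sigma\times S$. Hence the values of $\lambda x.t$ on $\Sigma$ form a uniform set. Related environments and arguments give related values of $t$. Taking a singleton for $\Sigma$ gives membership in the function type.

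For application, let $H$ and $S$ be the sets of values of $f$ and $t$ on $\Sigma$. The values of $f\,t$ lie in the thin set $H(S)$. Preservation of $\sim$ and the two rules for equations follow from the pointwise definition of $\sim$.

**(Eq), (Cong), (Bool), (Ref), (Quot).** These follow from A.1 and the clauses of Def. 2. For dependent implication, $F$ is constant on each class of environments, and $G$ is constant on those classes where $F$ holds.

**(Split).** If $\mathsf{false}$ is valid, then $\|\Gamma\|$ is empty. For the other two rules, note that validity can be checked one class of environments at a time. On a given class, a proposition $F$ is constant. Likewise, one witness $v$ of $\exists x{:}A.F$ serves the whole class, and $\Sigma\times\{v\}$ is thin whenever $\Sigma$ is.

**(QE).** Write $t(\rho,v)$ for the value of $t$ at $\rho[x\mapsto v]$. Let $\rho\sim\rho'$, and let $v,v'$ be the corresponding values of $s$. They lie in $\|A\|$ and are related by $r$. The equation premise and the typing premise give, in turn,
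$$t(\rho,v)\sim t(\rho,v')\sim t(\rho',v').$$

Now let $\Sigma$ be thin. The values of $s$ on $\Sigma$ form a union of fewer than $\kappa$ thin sets $S_i$ of $A$. Each $\Sigma\times S_i$ is a thin set of environments for the typing premise. So the sets $t(\Sigma\times S_i)$ are thin, and they lie in one class of $B$. Their union is thin and contains the values of $t[s]$ on $\Sigma$.

### A.3 Agreement and (Truth)

(Truth) is valid in $\mathcal M_\infty$ by definition, so Thm. 1 holds for $\kappa=\infty$.

For general $\kappa$, take an environment $\rho$ for $\mathcal M_\infty$ and an environment $\pi$ for $\mathcal M_\kappa$. We define a relation $\bowtie_A$ between the two sets $\|A\|$:

- At base types, it is equality.
- At $A|_p$, it is the restriction of $\bowtie_A$.
- At $A/r$, we have $v\bowtie w$ iff $v\sim_{A/r}v_0\bowtie_Aw_0\sim_{A/r}w$ for some $v_0,w_0$.
- At $\Pi x{:}A.B$, we have $f\bowtie g$ iff $v\bowtie_Aw$ implies $f\,v\bowtie_Bg\,w$, with the environments extended by $v$ and $w$.

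This definition commutes with substitution and gives equality at simple types. Environments in $\|\Gamma\|$ *correspond* if all their components are related by $\bowtie$.

We show by induction on base derivations that the conclusion is valid in $\mathcal M_\kappa$ and that, if it is $\Gamma\vdash t:A$, then
$$[\![t]\!]\rho\ \bowtie_A\ [\![t]\!]\pi\quad\text{for all corresponding }\rho,\pi.\tag{C}$$

First suppose that this holds for the judgments making $\Gamma$ and $A$ well-formed. We claim that, at corresponding environments, $\bowtie_A$ is closed under $\sim$ on both sides, induces a bijection between classes, and depends only on the classes of $\rho$ and $\pi$.

The claim is proved by induction on $A$. For refinements and quotients, (C) says that $p$ and $r$ take equal values on corresponding arguments. For $\Pi x{:}A.B$, in either model, the classes are in bijection with the families that assign a class of $B$ to each class of $A$. Indeed, by choice, every such family is represented by a function that is constant on each class of $A$, and that function maps thin sets to singletons. The bijections for $A$ and $B$ therefore give the bijection for the function type.

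We now check (C) for the rules that conclude typings.

- (Str), (Fun), (Ref) and (Quot) follow from the definition of $\bowtie$.
- (Eq) follows from the bijection between classes.
- (Cong) follows from the dependence on classes only.
- For $F\Rightarrow G$ and for case distinction, $F$ has the same value on both sides. So the environments also correspond under the appropriate assumption.
- Inference from $\mathsf{false}$ is vacuous.
- For existential elimination, choose a witness $v$ in $\mathcal M_\infty$ and any $w$ with $v\bowtie w$. By (C) for $F:\mathsf{bool}$, the element $w$ is a witness in $\mathcal M_\kappa$.
- For (QE), choose $v_0\bowtie_Aw_0$ in the classes of the two values of $s$. Then $t(\rho,v_0)\bowtie t(\pi,w_0)$. By the equation premise, these are related by $\sim$ to the two values of $t[s]$.

Validity is preserved by A.2, except at (Truth). There, (C) for the premise $F:\mathsf{bool}$ shows that $F$ has the same value in both models. This completes the induction and also proves claim (3). ∎

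## B Construction of the Characteristic Terms

We prove Lem. 4.

### B.1 Auxiliary terms

**Conditionals.** Let $\mathsf{the}_b$ name a function that maps each singleton predicate on $M_b$ to its element. Define
$$
\mathsf{if}(F,s,t):=
\begin{cases}
\mathsf{the}_b\big(\lambda z.\ (F\Rightarrow z=_bs)\wedge(\neg F\Rightarrow z=_bt)\big)&\text{at skeleton } b,\\
\lambda y.\ \mathsf{if}(F,\ s\,y,\ t\,y)&\text{at function skeletons.}
\end{cases}
$$
This has the usual value. Moreover, if $F$ is derivable and $s:A$, then
$$\mathsf{if}(F,s,\omega)=s:A\quad\text{for every raw }\omega.\tag{If}$$

We prove (If) by induction on $A$. At a base type, the second conjunct is well-formed and derivable because $\neg F$ is contradictory. So the predicate equals $\lambda z.\,z=_bs$, and the defining property of $\mathsf{the}_b$ applies. Function types are treated pointwise. Refinements use (Ref). Quotients use (Rep) on $s$, with target $\{s\}_A$.

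**Lifting.** For each $\sigma$, there is a closed HOL term $L$ whose value is the identity and which satisfies
$$\vdash_XL:(\sigma\to\mathbf 1)\to(\sigma\to\mathsf{bool})/\top.$$
If $X$ proves (Lift₀), take $\lambda h.\,h$. If $M_\sigma=\{v_1,\dots,v_n\}$, take
$$\lambda h.\ \mathsf{tab}\,(h\,v_1)\cdots(h\,v_n),$$
where $\mathsf{tab}$ names the function that builds a predicate from its table, and apply (Rep) $n$ times. This is the only use of finiteness or (Lift₀) in the construction.

**Selection.** We identify sets with predicates. Let $\mathsf{pick}\,S\,S'$ choose an element of $S\cap S'$ if there is one, and otherwise an element of $S$ if there is one. In the remaining case its value is arbitrary.

### B.2 Base types, refinements and quotients

For $A=b$, put
$$\mathsf{Eq}_b(u,x):=\mathsf{Id}_b(u,x):=(x=_bu),\qquad\mathsf{Fit}_b(u,x):=u.$$
All six properties are immediate.

For $A=B|_p$ or $A=B/r$, put
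$$\mathsf{Eq}_A(u,x):=\exists u'.\ \ulcorner u\sim_Au'\urcorner\wedge\mathsf{Eq}_B(u',x),\qquad\mathsf{Id}_A:=\mathsf{Id}_B,\qquad\mathsf{Fit}_A:=\mathsf{Fit}_B.$$
(V1) holds because $u\sim_Ax$ iff $u\sim_Au'\sim_Bx$ for some $u'$. (V2) and (V3) follow from Lem. 3(1).

Let $A=B|_p$, so that $x:B$. By (T1) for $B$, the term $\mathsf{Eq}_A(u,x)$ equals
$$\exists u'.\ \ulcorner u\sim_Au'\urcorner\wedge R_B(x,u'),$$
which equals $R_A(x,u)$ by (Sem). (T2) is inherited, and (T3) follows from (Ref) and $p\,x$.

Let $A=B/r$. For $x':B$ with $x'=_Ax$, the same calculation gives $\mathsf{Eq}_A(u,x')=R_A(x,u):\mathsf{bool}$. Then (Rep) with target $\{R_A(x,u)\}_{\mathsf{bool}}$ gives (T1). Likewise, (Rep) with target $\mathbf 1$ gives (T2). For (T3), apply (Split) to $R_A(x,u)$ to obtain $x':B$ with $x'=_Ax$ and $R_B(x',u)$. Then $\mathsf{Fit}_B(u,\omega)=x':B$, and hence $\mathsf{Fit}_A(u,\omega)=x:A$.

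### B.3 Function types

Let $A=\Pi y{:}B.\,D$, with skeleton $\sigma\to\tau$. We write $v$ for the shadow $\hat y$. The three terms for $D$ may contain $v$, but they do not contain $y$.

Put $f\langle v\rangle:=f\,(\mathsf{Fit}_B(v,v))$. By (V3), its value is that of $f\,v$ whenever $v\in\|B\|$. For $f:A$, (T3) for $B$ gives
$$y{:}B,\ v{:}\sigma,\ \triangleright R_B(y,v)\ \vdash_X\ f\,(\mathsf{Fit}_B(v,\omega))=f\,y:D\tag{†}$$
for every raw $\omega$. Also, (Sem) shows that $\ulcorner v\in\|B\|\urcorner$ is equivalent to $\exists y{:}B.\,R_B(y,v)$. So under that assumption, (Split) supplies a variable $y$ as in (†).

**The term $\mathsf{Id}$.** In Case $\infty$, put
$$\mathsf{Id}_A(g,f):=\varphi\,(\lambda\_.\ g=_{\sigma\to\tau}f).$$
(V2) holds because $\varphi$ has value $\mathsf{ev}$, and (T2) holds by (Junk).

In Case $2$, put
$$\mathsf{Id}_A(g,f):=\forall v'.\ L\,h\,v',\qquad\text{where }h:=\lambda v.\ \ulcorner v\in\|B\|\urcorner\Rightarrow\mathsf{Id}_D(g\,v,\ f\langle v\rangle).$$
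(V2) follows from Lem. 3(3).

For (T2), we show $h\,v:\mathbf 1$ by cases on $\ulcorner v\in\|B\|\urcorner$. If it fails, the implication has type $\mathsf{bool}$, since its conclusion is checked in a contradictory context. If it holds, the conclusion has type $\mathbf 1$ by (†) and (T2) for $D$, and then the implication has type $\mathbf 1$ by (Rep).

So $L\,h:(\sigma\to\mathsf{bool})/\top$, and one more use of (Rep) gives (T2).

**The term $\mathsf{Fit}$.** Put
$$
\begin{aligned}
S&:=\lambda v.\ \mathsf{Eq}_B(v,y),\\
w&:=\mathsf{pick}\ S\ \big(L\,(\lambda v.\ \mathsf{Id}_B(v,y))\big),\\
\mathsf{Fit}_A(g,z)&:=\lambda y.\ \mathsf{if}\big(\exists v.\,S\,v,\ \ \mathsf{Fit}_D(g\,v,\ z\,y)[v:=w],\ \ z\,y\big).
\end{aligned}
$$

For (V3), let $g\doteq_Az$. If $y\notin\|B\|$, then $S$ is empty and the result is $z\,y$. Otherwise, $S$ is the $\sim$-class of $y$, and its intersection with the second argument of $\mathsf{pick}$ is the $\doteq$-class of $y$. So $w\doteq y$, and Lem. 3 gives
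$$g\,w\doteq g\,y\doteq z\,y.$$
By (V3) for $D$, the result is again $z\,y$.

For (T3), assume $f:A$, $R_A(f,g)$ and $y:B$. By (T1) for $B$, we have $S=\lambda v.\,R_B(y,v):\sigma\to\mathsf{bool}$. So $\exists v.\,S\,v$ is derivable by (Sem).

Take a variable $S':\sigma\to\mathsf{bool}$ and put $w':=\mathsf{pick}\,S\,S'$. Then $w':\sigma$, and the defining property of $\mathsf{pick}$ gives $R_B(y,w')$. From $R_A(f,g)$ we obtain $R_D(f\,y,\ g\,v)[v:=w']$. So (T3) for $D$ yields
$$\mathsf{Fit}_D(g\,v,\ \omega\,y)[v:=w']\ :\ \{f\,y\}_D.$$

By (T2) for $B$, the term $L\,(\lambda v.\,\mathsf{Id}_B(v,y))$ has type $(\sigma\to\mathsf{bool})/\top$. Thus (Rep) lets us substitute it for $S'$. Now (If) gives $\mathsf{Fit}_A(g,\omega)\,y=f\,y:D$, and (Fun) gives (T3).

**The term $\mathsf{Eq}$.** Put
$$\mathsf{Eq}_A(g,f):=\ulcorner g\in\|A\|\urcorner\ \wedge\ \big(\forall v.\ \ulcorner v\in\|B\|\urcorner\Rightarrow\mathsf{Eq}_D(g\,v,\ f\langle v\rangle)\big)\ \wedge\ Z.$$
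In Case $\infty$, let $Z:=\mathsf{true}$. In Case $2$, let
$$
\begin{aligned}
Z&:=\forall v,v',d.\ \ulcorner v\doteq_Bv'\text{ and }d\in\|D\|\urcorner\Rightarrow K\,N,\\
N&:=\lambda h.\ \mathsf{Id}_D\big(d,\ f\,(\mathsf{Fit}_B(v,\ \mathsf{if}(h\,\mathsf{true},v,v')))\big).
\end{aligned}
$$

For (V1), the first two conjuncts say that $g\in\|A\|$ and that $g\,v\sim f\,v$ for all $v\in\|B\|$. These conditions are necessary for $g\sim_Af$, and they imply that $f$ preserves $\sim$. By Lem. 3(2), it remains to show that, given these conditions, $Z$ is true iff $f$ preserves $\doteq$. This is trivial in Case $\infty$.

In Case $2$, by (V2) and (V3), $N\,h$ is the truth value of $d\doteq f\,v$ if $h\,\mathsf{true}$ holds, and that of $d\doteq f\,v'$ otherwise. If $f\,v\doteq f\,v'$, then $N$ is constant and $K\,N$ is true. If not, the choice $d:=f\,v$ gives $N$ the value $\mathsf{ev}$, and $K\,N$ is false. This proves (V1).

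For (T1), assume $f:A$. We first show $Z=\mathsf{true}:\mathsf{bool}$ in Case $2$. Under the hypothesis of $Z$, obtain $y$ as in (†). Then (†) and (T2) for $D$ give $N:\mathsf{Junk}\to\mathbf 1$. So $K\,N=\mathsf{true}:\mathsf{bool}$ by Def. 3.

Next, under $R_B(y,v)$, (†) and (T1) for $D$ give
$$\mathsf{Eq}_D(g\,v,\ f\langle v\rangle)=R_D(f\,y,\ g\,v):\mathsf{bool}.$$
So the second conjunct of $\mathsf{Eq}_A(g,f)$ is well-formed and equivalent to
$$\forall y{:}B.\,\forall v.\ R_B(y,v)\Rightarrow R_D(f\,y,\ g\,v).$$
Together with the first conjunct, this is $R_A(f,g)$. ∎
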